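\documentclass[conference, draftcls, onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\bvec}[1]{\boldsymbol{#1}}

\begin{document}

\title{A Short Proof of the Tight Bounds Between Conditional Shannon Entropy and Expectation of $\ell_{\alpha}$-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a random variable on a finite alphabet, Sakai and Iwata found the smallest and the largest expected $\ell_{\alpha}$-norm of its conditional distribution when the conditional Shannon entropy is fixed.
This paper gives a short and self-contained proof of their theorem.
The curvature analysis that occupies most of the original argument is replaced by the concavity of one classical mean, and no unconditional bound is needed as an input.
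The proof covers every order $\alpha \in (0,1) \cup (1,\infty)$, whereas the original upper bound assumes $\alpha \ge \frac{1}{2}$ for non-binary alphabets.
As an application, we obtain tight bounds on Gallager's $E_{0}$ function for every $\rho > -1$, under a uniform input distribution and a fixed mutual information.
\end{abstract}

\section{Introduction}

The expectation of the $\ell_{\alpha}$-norm of a conditional distribution determines Arimoto's conditional R\'{e}nyi entropy \cite{arimoto} and, under a uniform input, Gallager's $E_{0}$ function \cite{gallager}.
For an $n$-ary random variable, Sakai and Iwata \cite[Theorem 4]{main} bounded this expectation tightly in terms of the conditional Shannon entropy.
Their lower bound holds for all $\alpha \in (0,1) \cup (1,\infty)$, and their upper bound is proved when $\alpha \ge \frac{1}{2}$ or $n = 2$.
The proof starts from the unconditional bounds of \cite{part1}, and then spends six appendices on the curvature of the extremal curves.

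In this study, we prove the same bounds from first principles.
The main observation is that the slope of each extremal curve is a constant times a power of $S(t)/(t+k)$, where $S$ is a concave function and $k$ is an integer (Lemmas \ref{lem:mean} and \ref{lem:slope}).
A concave function divided by $t+k$ turns at most once, and this supplies all the information on curvature that is needed.
The extremal distributions are found in Lemma \ref{lem:extremal} by moving mass between two symbols.
Theorem \ref{th:main} then gives the bounds for all $n \ge 2$ and all $\alpha \in (0,1) \cup (1,\infty)$, Fact \ref{fact:tight} shows that they are attained, and Theorem \ref{th:inverse} inverts them.
Section \ref{subsect:DMC} treats discrete memoryless channels (DMCs) with a uniform input.

\section{Preliminaries}

\subsection{Distributions and information measures}

Throughout, we fix an integer $n \ge 2$ and an order $\alpha \in (0,1) \cup (1,\infty)$, and we put
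\begin{align}
r \triangleq 1 - \frac{1}{\alpha} ,
\qquad \text{so that} \quad r < 1 \quad \text{and} \quad r \neq 0 .
\end{align}
Let $\mathcal{P}_{n}$ be the set of $n$-ary probability vectors.
For $\bvec{p} \in \mathcal{P}_{n}$, write $H(\bvec{p}) \triangleq -\sum_{i} p_{i} \ln p_{i}$, with $0 \ln 0 = 0$, and $\| \bvec{p} \|_{\alpha} \triangleq ( \sum_{i} p_{i}^{\alpha} )^{1/\alpha}$.
Both quantities are unchanged by permuting the entries or by appending zeros, and we identify vectors that differ only in this way.
The uniform distribution $\bvec{u}_{m}$ on $m$ symbols has entropy $\ln m$ and norm $m^{-r}$.
For an $n$-ary random variable $X$ and an arbitrary random variable $Y$, we compare
\begin{align}
H(X \mid Y) \triangleq \mathbb{E}[ H( P_{X|Y}(\cdot \mid Y) ) ]
\qquad \text{and} \qquad
N_{\alpha}(X \mid Y) \triangleq \mathbb{E}[ \| P_{X|Y}(\cdot \mid Y) \|_{\alpha} ] .
\end{align}

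One family of distributions serves for both bounds.
For an integer $k \ge 1$ and $z > 0$, let
\begin{align}
\bvec{q}_{k}(z) \triangleq \frac{1}{z+k} \, (z, 1, \dots, 1) \in \mathcal{P}_{k+1} .
\end{align}
Its entropy and its norm are
\begin{align}
h_{k}(z) = \ln (z+k) - \frac{z \ln z}{z+k} ,
\qquad
\nu_{k}(z) = \frac{(z^{\alpha}+k)^{1/\alpha}}{z+k} ,
\end{align}
with derivatives
\begin{align}
h_{k}'(z) = - \frac{k \ln z}{(z+k)^{2}} ,
\qquad
\nu_{k}'(z) = \frac{k \, (z^{\alpha}+k)^{-r} (z^{\alpha-1}-1)}{(z+k)^{2}} .
\label{eq:derivatives}
\end{align}

As in \cite{main}, let $\bvec{v}_{n}(p) \triangleq (1-(n-1)p, p, \dots, p)$ for $p \in [0, \frac{1}{n}]$.
For $p > 0$, this is $\bvec{q}_{n-1}(z)$ with $z = \frac{1}{p} - (n-1) \ge 1$.
By \eqref{eq:derivatives}, its entropy increases strictly from $0$ to $\ln n$ as $p$ increases.
We can therefore define $V : [0, \ln n] \to \mathbb{R}$ by
\begin{align}
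V( H(\bvec{v}_{n}(p)) ) \triangleq \| \bvec{v}_{n}(p) \|_{\alpha} .
\end{align}
The function $V$ is continuous, it is smooth on $(0, \ln n)$, and it satisfies $V(0) = 1$ and $V(\ln n) = n^{-r}$.

\subsection{Earlier work}

No result of this subsection is assumed in our proofs.
The set of pairs $(H(\bvec{p}), \| \bvec{p} \|_{\alpha})$ was described by Harremo\"{e}s and Tops{\o}e \cite{topsoe} for $\alpha = 2$, and by Harremo\"{e}s \cite{harremoes} and Sakai and Iwata \cite{part1} for general orders.
Its upper boundary for $\alpha < 1$ is also derived by Gu and Polyanskiy \cite[Proposition 8]{gu}.
The conditional problem asks for the convex hull of this set \cite[Theorem 3]{main}.
The hard step in computing the hull is \cite[Lemma 2]{main}, which shows that $V$ has exactly one inflection point for $n \ge 3$ and $\alpha \ge \frac{1}{2}$.
The underlying sign analysis was revisited for two R\'{e}nyi orders in \cite[Lemma 4]{two}, where the single sign change is again established for orders at least $\frac{1}{2}$.
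In terms of channels, binary inputs are treated in \cite{fabregas, alsan}, and ternary inputs in \cite{ternary}.

Several of our tools are borrowed.
The extremal distributions, the two bounding functions, and the variable $z$ are taken from \cite{main}, and the quotient of the derivatives in \eqref{eq:derivatives} appears in \cite[Eq.~(59)]{part1}.
Bounding conditional quantities by supporting lines is the method of Witsenhausen and Wyner \cite{witsenhausen}.
It is standard that first-order conditions leave at most two distinct positive masses \cite{harremoes, gu}.
The function $S$ below is a Stolarsky mean \cite{stolarsky}.
Its concavity is an instance of the reverse Minkowski inequality, which is studied for all such means in \cite{losonczi}.
Our contribution is to recognize this mean in the slope and to reduce the theorem to its concavity.

\section{Bounds on conditional Shannon entropy and expectation of $\ell_{\alpha}$-norm}

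We begin with the mean
\begin{align}
S(t) \triangleq \left( \int_{0}^{1} t^{rs} \, \mathrm{d}s \right)^{1/r} ,
\qquad t > 0 .
\end{align}

\begin{lemma}
\label{lem:mean}
We have $S(1) = 1$, $S'(1) = \frac{1}{2}$, and $S''(t) < 0$ for all $t > 0$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:mean}]
Let $\mu_{1}(t)$ and $\mu_{2}(t)$ be the first two moments of the probability density on $[0,1]$ proportional to $s \mapsto t^{rs}$.
Differentiation under the integral gives $t S' = \mu_{1} S$ and $t \mu_{1}' = r (\mu_{2} - \mu_{1}^{2})$.
The values at $t = 1$ follow, since the density is then uniform.
Using $r < 1$, and $s^{2} < s$ on $(0,1)$, we get
\begin{align}
\frac{t^{2} S''}{S} = r (\mu_{2} - \mu_{1}^{2}) + \mu_{1}^{2} - \mu_{1} \le \mu_{2} - \mu_{1} < 0 .
\end{align}
\end{IEEEproof}

The next lemma expresses the slope of the curve $z \mapsto (h_{k}(z), \nu_{k}(z))$ through $S$, and reads off its curvature.

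\begin{lemma}
\label{lem:slope}
For every $k \ge 1$ and $z > 0$, we have $\nu_{k}'(z) = \sigma_{k}(z) \, h_{k}'(z)$, where
\begin{align}
\sigma_{k}(z) \triangleq (1-\alpha) \left( \frac{S(z^{\alpha})}{z^{\alpha}+k} \right)^{r} .
\label{eq:slope}
\end{align}
Moreover, the following statements hold:
\begin{itemize}
\item[(i)]
$\sigma_{k}$ is strictly decreasing on $(0,1)$.
\item[(ii)]
There is $\chi \in [0, \ln n]$ such that $V'' < 0$ on $(0, \chi)$ and $V'' > 0$ on $(\chi, \ln n)$.
We have $\chi = \ln n$ if $n = 2$, and $\chi < \ln n$ if $n \ge 3$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:slope}]
Put $t = z^{\alpha}$.
Since $t^{r} = z^{\alpha-1}$, we have $(1-\alpha) S(t)^{r} \ln z = 1 - z^{\alpha-1}$.
Together with \eqref{eq:derivatives}, this proves $\nu_{k}' = \sigma_{k} h_{k}'$.

Because $(1-\alpha) r < 0$, differentiating \eqref{eq:slope} shows that $\sigma_{k}'(z)$ has the sign of
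\begin{align}
G_{k}(t) \triangleq S(t) - (t+k) S'(t) .
\end{align}
By Lemma \ref{lem:mean},
\begin{align}
G_{k}'(t) = -(t+k) S''(t) > 0
\qquad \text{and} \qquad
G_{k}(1) = \frac{1-k}{2} \le 0 .
\label{eq:G}
\end{align}
Hence $G_{k} < 0$ on $(0,1)$, which proves (i).

For (ii), take $k = n-1$ and $z > 1$, so that $h_{k}'(z) < 0$.
At $h = h_{k}(z)$, we have $V'(h) = \sigma_{k}(z)$, and $V''(h) = \sigma_{k}'(z)/h_{k}'(z)$ has the sign of $-G_{k}(t)$.
As $h$ increases to $\ln n$, the variable $t$ decreases to $1$.
By \eqref{eq:G}, the quantity $-G_{k}(t)$ then increases strictly to $\frac{n-2}{2}$, and (ii) follows.
\end{IEEEproof}

We now define the two bounds as functions of $h \in [0, \ln n]$.
Let $L_{\min}$ be the piecewise linear function with vertices $(\ln m, m^{-r})$, $m = 1, \dots, n$.
For $n \ge 3$, let $h^{\ast} \in (0, \ln n)$ be the solution of
\begin{align}
(\ln n - h) \, V'(h) = V(\ln n) - V(h) ,
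\label{eq:tangent}
\end{align}
and for $n = 2$, let $h^{\ast} \triangleq \ln 2$.
Then set
\begin{align}
L_{\max}(h) \triangleq
\begin{cases}
V(h) & \text{if } h \le h^{\ast} , \\[1ex]
\dfrac{(\ln n - h) \, V(h^{\ast}) + (h - h^{\ast}) \, V(\ln n)}{\ln n - h^{\ast}} & \text{if } h > h^{\ast} .
\end{cases}
\end{align}
In the notation of \cite{main}, $h^{\ast}$ is the entropy of $\bvec{v}_{n}(p_{n}^{\ast}(\alpha))$, and the values of $L_{\min}$ and $L_{\max}$ at $h = H(X \mid Y)$ are $L_{\min}^{\alpha}(X \mid Y)$ and $L_{\max}^{\alpha}(X \mid Y)$.
The following lemma justifies the definition of $h^{\ast}$.

\begin{lemma}
\label{lem:Lmax}
For $n \ge 3$, equation \eqref{eq:tangent} has exactly one solution in $(0, \ln n)$.
For $n \ge 2$, the function $L_{\max}$ is continuous and concave, and $V \le L_{\max}$.
On $(0, \ln n)$, it is differentiable and its derivative has the sign of $1-\alpha$.
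\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:Lmax}]
By \eqref{eq:slope}, $V'$ has the sign of $1-\alpha$.
If $n = 2$, then $L_{\max} = V$ and Lemma \ref{lem:slope}(ii) finishes the proof.
Let $n \ge 3$, and consider
\begin{align}
D(h) \triangleq V(h) + (\ln n - h) \, V'(h) - V(\ln n) ,
\qquad
D'(h) = (\ln n - h) \, V''(h) .
\end{align}
As $h \to \ln n$, the slope $V'(h)$ tends to the finite value $\sigma_{n-1}(1)$, so $D(h) \to 0$.
As $h \to 0$, we have $z \to \infty$, and
\begin{align}
V'(h) = \bigl( 1 + (n-1) z^{-\alpha} \bigr)^{-r} \, \frac{z^{1-\alpha}-1}{\ln z}
\longrightarrow
\begin{cases}
+\infty & \text{if } \alpha < 1 , \\
0 & \text{if } \alpha > 1 .
\end{cases}
\end{align}
Thus $D(0^{+})$ is $+\infty$ in the first case and $1 - n^{-r} > 0$ in the second.
By Lemma \ref{lem:slope}(ii), $D$ decreases strictly on $(0, \chi)$ and increases strictly to $0$ on the nonempty interval $(\chi, \ln n)$.
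Since it starts positive, it has exactly one zero $h^{\ast}$, and $0 < h^{\ast} < \chi$.

By \eqref{eq:tangent}, the linear piece of $L_{\max}$ is the tangent to $V$ at $h^{\ast}$.
So $L_{\max}'(h) = V'(\min\{h, h^{\ast}\})$, which is nonincreasing and has the sign of $1-\alpha$.
On $[h^{\ast}, \chi]$, the concave function $V$ lies below this tangent.
On $[\chi, \ln n]$, the difference $V - L_{\max}$ is convex and is nonpositive at both ends.
Hence $V \le L_{\max}$.
\end{IEEEproof}

It remains to pass from the curves to the whole of $\mathcal{P}_{n}$.
For $\lambda \in \mathbb{R}$, define
\begin{align}
F_{\lambda}(\bvec{p}) \triangleq \| \bvec{p} \|_{\alpha} - \lambda H(\bvec{p}) .
\end{align}
This function is continuous, so it attains its minimum and its maximum on $\mathcal{P}_{n}$.

\begin{lemma}
\label{lem:extremal}
The extremizers of $F_{\lambda}$ on $\mathcal{P}_{n}$ have the following forms:
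\begin{itemize}
\item[(i)]
Every minimizer is $\bvec{u}_{m}$ for some $m \in \{1, \dots, n\}$.
\item[(ii)]
If $\alpha < 1$ or $\lambda < 0$, then every maximizer is $\bvec{v}_{n}(p)$ for some $p \in (0, \frac{1}{n}]$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:extremal}]
Let $\bvec{p}$ be a minimizer or a maximizer, and put
\begin{align}
\varphi(x) \triangleq \| \bvec{p} \|_{\alpha}^{1-\alpha} \, x^{\alpha-1} + \lambda \ln x .
\end{align}
For $i \neq j$, let $\bvec{p}_{\varepsilon}$ be obtained from $\bvec{p}$ by moving mass $\varepsilon$ from $j$ to $i$, and let $f(\varepsilon) \triangleq F_{\lambda}(\bvec{p}_{\varepsilon})$.
For $-p_{i} < \varepsilon < p_{j}$,
\begin{align}
f'(\varepsilon)
= \| \bvec{p}_{\varepsilon} \|_{\alpha}^{1-\alpha} \bigl[ (p_{i}+\varepsilon)^{\alpha-1} - (p_{j}-\varepsilon)^{\alpha-1} \bigr]
+ \lambda \ln \frac{p_{i}+\varepsilon}{p_{j}-\varepsilon} .
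\label{eq:move}
\end{align}
If $p_{i}, p_{j} > 0$, then $0 = f'(0) = \varphi(p_{i}) - \varphi(p_{j})$.
Since $\varphi(x)$ is a strictly convex function of $\ln x$, the positive entries of $\bvec{p}$ take at most two values.
If they take two values $a > b$, then strict convexity also gives $\varphi'(b) < 0 < \varphi'(a)$.
When $p_{i} = p_{j} > 0$, the bracket in \eqref{eq:move} vanishes at $\varepsilon = 0$, and so $f''(0) = 2 \varphi'(p_{i})$.
Consequently, $b$ occurs only once in a minimizer, and $a$ occurs only once in a maximizer.

For (i), suppose that a minimizer has two distinct positive values.
Then it is $\bvec{q}_{k}(z_{0})$ with $1 \le k \le n-1$ and $z_{0} = b/a \in (0,1)$.
By Lemma \ref{lem:slope},
\begin{align}
\frac{\mathrm{d}}{\mathrm{d}z} F_{\lambda}(\bvec{q}_{k}(z)) = (\sigma_{k}(z) - \lambda) \, h_{k}'(z) .
\end{align}
On $(0,1)$, we have $h_{k}' > 0$ and $\sigma_{k}$ is strictly decreasing.
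The derivative vanishes at $z_{0}$, so it is negative on $(z_{0}, 1)$.
This contradicts minimality.

For (ii), suppose that $p_{i} = 0 < p_{j}$.
Then \eqref{eq:move} tends to $+\infty$ as $\varepsilon \to 0^{+}$: the term $\varepsilon^{\alpha-1}$ dominates if $\alpha < 1$, and the term $\lambda \ln \varepsilon$ dominates if $\alpha > 1$ and $\lambda < 0$.
Hence a maximizer has no zero entry.
It is therefore $\bvec{u}_{n}$ or $(a, b, \dots, b)$, as claimed.
\end{IEEEproof}

We can now prove the main theorem.

\begin{theorem}
\label{th:main}
Let $n \ge 2$ and $\alpha \in (0,1) \cup (1,\infty)$.
For every pair $(X, Y)$ in which $X$ is $n$-ary,
\begin{align}
L_{\min}( H(X \mid Y) ) \le N_{\alpha}(X \mid Y) \le L_{\max}( H(X \mid Y) ) .
\label{eq:main}
\end{align}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Write $h_{0} = H(X \mid Y)$.
For the lower bound, choose $m \in \{1, \dots, n-1\}$ with $\ln m \le h_{0} \le \ln (m+1)$.
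Let $h \mapsto \lambda h + c$ be the line that meets the convex curve $h \mapsto \mathrm{e}^{-rh}$ at $\ln m$ and $\ln (m+1)$.
Outside the interval between these two points, the curve lies above the line.
Thus $F_{\lambda}(\bvec{u}_{k}) = k^{-r} - \lambda \ln k \ge c$ for every integer $k \ge 1$.
By Lemma \ref{lem:extremal}(i), $F_{\lambda} \ge c$ on $\mathcal{P}_{n}$.
Evaluating at $P_{X|Y}(\cdot \mid Y)$ and taking expectations gives
\begin{align}
N_{\alpha}(X \mid Y) \ge \lambda h_{0} + c = L_{\min}(h_{0}) .
\end{align}

For the upper bound, first let $h_{0} \in \{0, \ln n\}$.
Then $P_{X|Y}(\cdot \mid Y)$ is almost surely a point mass or almost surely uniform, and equality holds.
Otherwise, let $h \mapsto \lambda h + c$ be the tangent to $L_{\max}$ at $h_{0}$.
By Lemma \ref{lem:Lmax}, $\lambda$ has the sign of $1-\alpha$, and $V(h) \le L_{\max}(h) \le \lambda h + c$ for all $h$.
Thus $F_{\lambda}(\bvec{v}_{n}(p)) \le c$ for all $p$.
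By Lemma \ref{lem:extremal}(ii), $F_{\lambda} \le c$ on $\mathcal{P}_{n}$.
Taking expectations as before gives
\begin{align}
N_{\alpha}(X \mid Y) \le \lambda h_{0} + c = L_{\max}(h_{0}) .
\end{align}
\end{IEEEproof}

The extremal pairs of \cite{main} show that Theorem \ref{th:main} is tight in this whole range of orders.

\begin{fact}
\label{fact:tight}
For every $h \in [0, \ln n]$, each bound in \eqref{eq:main} is attained by a pair with $H(X \mid Y) = h$ in which $Y$ takes at most two values.
\end{fact}

\begin{IEEEproof}[Proof of Fact \ref{fact:tight}]
For the lower bound, use the conditional distributions $\bvec{u}_{m}$ and $\bvec{u}_{m+1}$, where $1 \le m \le n-1$ and $\ln m \le h \le \ln (m+1)$.
For the upper bound with $h > h^{\ast}$, use $\bvec{u}_{n}$ and the vector $\bvec{v}_{n}(p)$ of entropy $h^{\ast}$.
In both cases, choose the two weights so that the average entropy is $h$.
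The average norm then lies on the chord that defines the bound.
For the upper bound with $h \le h^{\ast}$, take $Y$ constant and $X$ distributed as the vector $\bvec{v}_{n}(p)$ of entropy $h$.
\end{IEEEproof}

The roles of the two quantities can be exchanged, as in \cite[Theorem 5]{main}.

\begin{theorem}
\label{th:inverse}
Let $n \ge 2$, let $X$ be $n$-ary, and put $N = N_{\alpha}(X \mid Y)$.
Then
\begin{align}
0 < \alpha < 1 \ & \Longrightarrow \ L_{\max}^{-1}(N) \le H(X \mid Y) \le L_{\min}^{-1}(N) , \\
1 < \alpha < \infty \ & \Longrightarrow \ L_{\min}^{-1}(N) \le H(X \mid Y) \le L_{\max}^{-1}(N) ,
\end{align}
and each bound is attained for every $N$ between $1$ and $n^{-r}$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{th:inverse}]
Both $L_{\min}$ and $L_{\max}$ run continuously from $1$ to $n^{-r}$.
They are strictly increasing if $\alpha < 1$ and strictly decreasing if $\alpha > 1$, by the definition of $L_{\min}$ and by Lemma \ref{lem:Lmax}.
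Apply their inverses to \eqref{eq:main}, and use Fact \ref{fact:tight}.
\end{IEEEproof}

Applying a strictly monotone function to \eqref{eq:main} gives tight bounds on the corresponding information measure.
For example, the conditional R\'{e}nyi entropy $\frac{\alpha}{1-\alpha} \ln N_{\alpha}(X \mid Y)$ lies between $\frac{\alpha}{1-\alpha} \ln L_{\min}(h)$ and $\frac{\alpha}{1-\alpha} \ln L_{\max}(h)$, where $h = H(X \mid Y)$.

\subsection{Application to discrete memoryless channels}
\label{subsect:DMC}

Consider a DMC $P_{Y|X}$ whose input $X$ is uniform on $n$ symbols.
For $\rho > -1$, Gallager's function is
\begin{align}
E_{0}(\rho) \triangleq - \ln \sum_{y} \left( \frac{1}{n} \sum_{x} P_{Y|X}(y \mid x)^{\frac{1}{1+\rho}} \right)^{1+\rho} .
\end{align}
Since $E_{0}(0) = 0$, only $\rho \neq 0$ needs attention.
The following corollary extends the lower bound of \cite[Theorem 6]{main} to $\rho > 1$.

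\begin{corollary}
\label{cor:E0}
Let $\rho \in (-1,0) \cup (0,\infty)$ and $\alpha = \frac{1}{1+\rho}$.
For a DMC with a uniform input on $n \ge 2$ symbols and mutual information $I$,
\begin{align}
\rho \ln n - \ln L_{\max}(\ln n - I) \le E_{0}(\rho) \le \rho \ln n - \ln L_{\min}(\ln n - I) .
\end{align}
For every $I \in [0, \ln n]$, each bound is attained by some such channel.
\end{corollary}

\begin{IEEEproof}[Proof of Corollary \ref{cor:E0}]
We have $H(X \mid Y) = \ln n - I$ and $P_{Y|X}(y \mid x) = n P_{Y}(y) P_{X|Y}(x \mid y)$.
Hence $E_{0}(\rho) = \rho \ln n - \ln N_{\alpha}(X \mid Y)$, and the bounds follow from Theorem \ref{th:main}.
For tightness, take a pair $(X, Y)$ from Fact \ref{fact:tight} with $X \in \mathbb{Z}/n\mathbb{Z}$, and let $U$ be uniform on $\mathbb{Z}/n\mathbb{Z}$ and independent of $(X, Y)$.
The input $X + U$ is uniform.
Its conditional distributions given the output $(Y, U)$ are cyclic shifts of the original ones, so the conditional entropy and the expected norm are unchanged.
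\end{IEEEproof}

\section{Conclusion}

We proved the bounds of Sakai and Iwata, together with their tightness, for every finite alphabet and every order $\alpha \in (0,1) \cup (1,\infty)$.
The curvature needed for both bounds came from the single inequality $S'' < 0$, which makes no distinction between $\alpha < \frac{1}{2}$ and $\alpha \ge \frac{1}{2}$.
The further properties of the inflection point listed in \cite[Lemma 2]{main}, such as its monotonicity in $\alpha$, are not needed for the bounds and were not reproved here.

\end{document}
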